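# How Much Coordinate Randomization Is Enough? Optimal Randomness for Dimension-Free Nonsmooth Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The HOME-3 optimizer shuffles all of its coordinates whenever it stalls. We ask how much shuffling a dimension-free optimizer needs, and whether a small shuffle can be reused throughout a run. The task is to find a $(\delta,\epsilon)$-Goldstein stationary point of a Lipschitz function with initial gap $\Delta$ and a large smoothness constant $H$. Put $K=\Delta/(\delta\epsilon^3)$. We prove that attaining the optimal $O(K)$ queries takes $\Theta(K\log(H\delta))$ random bits. Thus, up to a constant factor, randomness cannot be recycled between steps. When $H\delta$ is a large fixed power of $K$, a single shuffle must involve $\Theta(K)$ coordinates. We also prove that the deterministic query complexity is $\Theta(K\log(H\delta))$, so the logarithmic factor in the known deterministic method is necessary. Both lower bounds hold for arbitrary algorithms.

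## 1 Introduction

Many learning objectives are nonconvex, and their gradients change too abruptly for smooth convergence bounds to be useful. Goldstein stationary points of such objectives can nevertheless be found with a number of queries independent of the dimension and of the smoothness (J. Zhang et al., 2020; Davis et al., 2022; Cutkosky et al., 2023). The methods that achieve this draw fresh random real numbers at every step.

HOME-3 (W. Zhang et al., 2025) uses a discrete source of randomness instead. When its momentum stalls, it applies a random permutation $\mathcal R$ of the coordinates. Its authors offer this operator as a partial answer to the question of Jordan et al. (2023) about the role of randomization in dimension-free optimization.

A permutation, unlike a real number, carries a finite amount of randomness. This raises a quantitative question: *how many coordinates must be shuffled, and can the same small shuffle serve at every stall?*

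Reuse looks plausible, because the objective is fixed before the shuffle is drawn. We show that it fails. A fixed objective can mark the gradients it returns with the random choices that produced them. The optimizer cannot make progress without carrying these marks, and the objective uses them to anticipate later choices.

**Contributions**: With $K=\Delta/(\delta\epsilon^3)$, and under the assumptions of Section 2, we prove three results.

*One Shuffle of Dimension-Free Size Suffices* (**Theorem 4.1**): A permutation carrying $O(K\log(H\delta))$ bits gives $O(K)$ queries. This is a discretization of a known method.

*Randomness Cannot Be Recycled* (**Theorem 4.2**): Every successful optimizer with $T$ queries and $r$ random bits satisfies $r+T\log T=\Omega(K\log(H\delta))$. This is the main result, and it shows that Theorem 4.1 is optimal in both resources for large $H$.

*The Price of Determinism Is Exactly Logarithmic* (**Theorem 4.4**): Without randomness, the optimal number of queries is $\Theta(K\log(H\delta))$.

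**Related Work**: For general Lipschitz functions, Jordan et al. (2023) and Tian and So (2022) ruled out deterministic dimension-free rates. Kornowski (2026b) and Ding and Yuan (2026) strengthened this to bounds exponential in the dimension. For finite $H$, Jordan et al. gave a deterministic method with $O(K\log(H\delta/\epsilon))$ queries.

The closest lower bound is $\Omega(K)$, proved by Kornowski (2026a) for zero-respecting algorithms. We obtain the additional logarithmic factor for arbitrary deterministic algorithms, together with a bound on random bits. Chewi et al. (2023) studied the value of randomness for smooth problems in one dimension. Hoza and Klivans (2018) showed that randomness can be recycled across adaptive estimates of low dimension.

Our proof borrows several ideas:

- Hidden chains and random rotations are used as in Carmon et al. (2020), and the two-level block layout follows Kornowski (2026a).
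- Decoy gradients appear in Jordan et al. (2023).
- Our marks resemble fingerprinting codes (Boneh and Shaw, 1998).
- We combine systematic sampling (Madow, 1949) with a fixed-point forecast, in the spirit of Kakade and Foster (2008).

## 2 Preliminaries: Definitions and Assumptions

### 2.1 Problem Setup

An optimizer accesses $f:\mathbb R^d\to\mathbb R$ through queries, each returning $f(x)$ and $\nabla f(x)$. Its last query is its output. We write $|\cdot|$ for the Euclidean norm and $\log$ for the binary logarithm. The letters $c,C$ denote positive absolute constants.

### 2.2 Definitions

**Definition 2.1** (Goldstein Stationarity) A point $x$ is $(\delta,\epsilon)$-stationary if $\operatorname{conv}\{\nabla f(x'):|x'-x|\le\delta\}$ contains a vector of norm at most $\epsilon$.

**Definition 2.2** (Coordinate Randomization of Size $n$) The operator $\mathcal R_n$ permutes $n$ coordinates uniformly at random.

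**Definition 2.3** (Dimension-Free Optimizer) A $(T,r)$-optimizer specifies, for each $d$, a probability distribution on at most $2^r$ deterministic Borel strategies, called *seeds*. Each seed makes $T$ adaptive queries. The numbers $T,r$ may depend on $\Delta,\delta,\epsilon,H$, but not on $d$. The optimizer is *successful* if, for every $f$ satisfying Assumption 2.1, its output is $(\delta,\epsilon)$-stationary with probability at least $2/3$.

An optimizer whose randomness consists of $\mathcal R_{n_1},\mathcal R_{n_2},\dots$ has $r=\sum_i\log n_i!$, whenever and however it uses them.

### 2.3 Assumptions

**Assumption 2.1** (Objective) The function $f$ is 1-Lipschitz, its gradient is $H$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2.2** (Parameter Range) For a sufficiently small absolute constant $c_0$,
$$\epsilon\le c_0\min\{\delta/\Delta,\ \Delta/\delta\},\qquad H\delta\ge K^{100}.$$

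The first condition is that of Kornowski (2026a). The second says that $f$ may be far from smooth at scale $\delta$. We have not optimized the exponent.

## 3 Method: Shuffle-Once Momentum Descent

The method is the interpolated normalized gradient descent of J. Zhang et al. (2020), with its random points restricted to a grid. Put
$$G=\lceil 4H\delta/\epsilon\rceil,\qquad B=\lceil1000K\rceil,$$
and let $n$ be the least integer with $n!\ge10G^B$. Apply $\mathcal R_n$ once to $(1,\dots,n)$. The last $B$ base-$G$ digits of the lexicographic rank of the result supply all the randomness.

At a point $x$, the method keeps a momentum $m$ and tests the direction $-u$, where $u=m/|m|$. If the test finds too little descent, the method spends one digit $i$ and updates
$$m\leftarrow\Big(1-\frac{|m|^2}{8}\Big)m+\frac{|m|^2}{8}\,\nabla f\Big(x-\frac{i\delta}{G}u\Big).\tag{1}$$
Unlike in HOME-3, the permutation selects where to sample and does not move the iterate. Appendix A gives the pseudocode.

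## 4 Theoretical Analyses

Assumptions 2.1 and 2.2 hold throughout this section. The proofs are in Appendix A.

### 4.1 Fully Randomized Case

**Theorem 4.1** *Shuffle-once momentum descent is successful. It makes $O(K)$ queries, and its shuffle satisfies $\log n!=O(K\log(H\delta))$.*

### 4.2 Limited Randomization Case

The method above never reuses a digit. The next theorem shows that reuse could save only a constant factor.

**Theorem 4.2** *Every successful $(T,r)$-optimizer satisfies*
$$T\ge cK\qquad\text{and}\qquad r+T\log T\ge cK\log(H\delta).$$

**Corollary 4.3** *Fix a sufficiently large constant $A$, and put $\Lambda=K\log(H\delta)$. There is a constant $C_A$ such that, when $H\delta\ge K^{C_A}$, the least number of random bits that permits success with $AK$ queries is $\Theta(\Lambda)$. For a single shuffle, the least number of coordinates is $\Theta(\Lambda/\log\Lambda)$.*

The hard objective hides a tree of depth $\Theta(K)$. To pass from a node to a child, the optimizer must query a position that the node has not masked. A fixed-point argument lets every node mask the positions that its own visitors are likely to try. Each passage therefore requires a choice of conditional probability at most $(H\delta)^{-c}$.

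### 4.3 Deterministic Case

**Theorem 4.4** *The least $T$ for which a successful $(T,0)$-optimizer exists is $\Theta(K\log(H\delta))$.*

## 5 Conclusion

Dimension-free optimization at the optimal rate consumes $\Theta(\log(H\delta))$ random bits per query. Without randomness, the same factor is paid in queries. Between these two tight endpoints, Theorem 4.2 leaves a factor $\log T$ that we have not removed.

The hard objectives have very large dimension. Our lower bounds therefore concern budgets independent of $d$, and they do not constrain a shuffle of all $d$ coordinates. By Theorem 4.1, one such shuffle already carries enough randomness for an entire run once $d\log d\ge CK\log(H\delta)$.

## A Appendix

The lower bounds use the following parameters. By Assumption 2.2, $N$ exceeds any fixed constant that we need, $1\le M\le N$, $cK\le J\le K$, and $q\ge K^{12}$.

| Symbol | Value | Role |
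|---|---|---|
| $N$ | $\lfloor(1500\epsilon)^{-2}\rfloor$ | Block length |
| $M$ | $\lfloor\Delta\sqrt N/(5\delta)\rfloor$ | Number of blocks |
| $J$ | $MN$ | Depth of the tree |
| $q$ | $\lfloor(H\delta)^{1/8}\rfloor$ | Largest mask size |
| $P$ | $q^5$ | Children per node |
| $\kappa,\ \rho$ | $q^{-6},\ q^{-7}$ | Threshold and smoothing radius |
| $R$ | $N^2$ | Radius of the outer wall |

**Algorithm 1:** Shuffle-Once Momentum Descent

1. Draw the $B$ digits, and set $x\leftarrow0$.
2. Set $m\leftarrow\nabla f(x)$.
3. If $|m|\le\epsilon$, or no digit remains, output $x$.
4. Set $u\leftarrow m/|m|$. If $f(x-\delta u)\le f(x)-\delta|m|/4$, set $x\leftarrow x-\delta u$ and go to step 2.
5. Apply (1) with the next digit, and go to step 3.

### A.1 Proof of Theorem 4.1

First suppose that there is an unlimited supply of independent uniform digits. The vector $m$ is always a convex combination of gradients within distance $\delta$ of $x$. Hence stopping with $|m|\le\epsilon$ is a success.

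If the test in step 4 fails, the mean of $\langle\nabla f(x-tu),u\rangle$ over $t\in[0,\delta]$ is below $|m|/4$. The mean over the grid differs from it by at most $H\delta/G\le|m|/4$. The updated momentum $m_+$ therefore satisfies
$$\mathbb E|m_+|^2\le|m|^2-\frac{|m|^4}{8}+\frac{|m|^4}{16}.$$
By Jensen's inequality, $\mathbb E|m_+|^{-2}\ge|m|^{-2}+1/16$. Also $|m_+|\ge3\epsilon/4$. By optional stopping, the expected number of updates at each point $x$ is at most $29/\epsilon^2$.

Each move lowers $f$ by at least $\delta\epsilon/4$, so at most $5\Delta/(\delta\epsilon)$ points are visited. The expected total number of updates is at most $145K$, and it reaches $B$ with probability at most $0.145$.

The actual digits are within total variation $G^B/n!\le0.1$ of uniform, so the success probability exceeds $2/3$. The query count is $O(K)$, and $\log n!=O(B\log G)=O(K\log(H\delta))$. ∎

### A.2 A Sequential Chain

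Index $y\in\mathbb R^J$ by $k=(b,j)$, with $b\le M$ and $j\le N$, in lexicographic order. Put $w_b=y_{b,N}/\sqrt N$. Let $\bar y_{b,j}=y_{b,j}$ for $j<N$, let $\bar y_{b,N}=w_b$, and let $\theta_j=(j-1)/N$.

Set $p_{b,1}=\bar y_{b,1}$. For $j>1$, let $p_{b,j}$ be the point of $[\bar y_{b,j}-\theta_j,\bar y_{b,j}+\theta_j]$ nearest to $p_{b,j-1}$. Then $p_b:=p_{b,N}$ is nondecreasing in every coordinate, is 1-Lipschitz for the maximum norm, and satisfies $|p_b-w_b|\le1$.

Let $\Phi$ be continuous with $\Phi(0)=0$, with slope 1 on $(-\infty,-1)\cup(1,5)$ and slope 0 elsewhere. Define
$$\pi_b=\big[\min\{1,\ 3-|w_b|,\ w_1-3,\dots,w_{b-1}-3\}\big]_+,\qquad g(y)=-\sum_b\pi_bp_b-5\sum_b\Phi(w_b).\tag{A1}$$

For $k=(b,j)$, let $Z_k$ be the set of $y$ satisfying
$$y_k=0,\quad |p_b|=\theta_j,\quad |w_b|\le2,\quad w_a\ge4\ \ (a<b),\quad |y_{k-1}|\ge1/N\ \ (\text{if }k>1).$$
Distinct sets $Z_k$ are at least $1/N$ apart in the maximum norm. Within a block this follows from the condition on $p_b$, and between blocks from the conditions on $w$.

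Put $v_{b,j}=N^{-1/2}$ for $j<N$, and $v_{b,N}=1$. We write $g'(y;t)$ for the one-sided derivative in direction $t$, and use dots for derivatives in the direction under discussion.

**Lemma A.1**

(a) *The function $g$ is 10-Lipschitz, $g(0)=0$, $g\ge-24M$, and $g'(y;y)\ge-46M$.*

(b) *If $y_J=0$, there is a block $b$ with the following property. Whenever $\|y'-y\|_\infty\le\sqrt N/4$ and $t\ge0$ is supported on block $b$, some index $k$ of that block satisfies*
$$g'(y';t)\le-\frac{t_k}{v_k\sqrt N},\qquad\text{and either }y'_k\ne0\text{ or }y'\in Z_k.$$

***Proof***: (a) At most one gate $\pi_b$ is positive at any point, and $|p_b|\le4$ on its support. Hence $|\nabla g|\le1+4/\sqrt N+5\sqrt{M/N}\le10$ almost everywhere. Since $\Phi\le4$, we get $g\ge-24M$. In direction $y$, the contributing gate has $|\dot\pi_b|\le4$ and $|\dot p_b|\le5$, and each $\Phi(w_b)$ has derivative at most 5. This gives the last bound.

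(b) Let $b$ be the first block with $w_b(y)\le4.5$. Along $t$, we have $\dot p_b\ge0$ and $\dot w_b\ge0$, and the other $p_a,w_a$ are constant.

Suppose that $|w_b(y)|\ge1.5$. Then $\Phi$ has slope 1 near $w_b(y')$. The changing gates contribute at most $4\dot w_b$, so $g'(y';t)\le-\dot w_b$. Take $k=(b,N)$.

Otherwise $\pi_b=1$ near $y'$, so $g'(y';t)\le-\dot p_b$. On a short open initial segment of the ray $y'+\tau t$, let $j$ be the last index with $p_{b,j}\ne p_{b,j-1}$, or let $j=1$ if there is none. Take $k=(b,j)$. Then $\dot p_b=t_k/(v_k\sqrt N)$, and $|p_b-\bar y_{b,j}|=\theta_j$ at $y'$.

If $j>1$, we also have $|p_{b,j-1}-\bar y_{b,j}|\ge\theta_j$ at $y'$, and hence $|\bar y_{b,j-1}-\bar y_{b,j}|\ge1/N$. If $j=1$ and $b>1$, then $w_{b-1}\ge4$. In every case, $y'_k=0$ implies $y'\in Z_k$. ∎

### A.3 The Hard Objectives

**Tree and tags.** The nodes of the tree are the words of length at most $J$ over $\{0,\dots,P-1\}$. Let $\Omega_k$ be the set of words of length $k$. Take a space $\mathbb R^D$ with an orthonormal basis consisting of $u_1,\dots,u_J$ and one vector $e_\omega$ for each nonempty word.

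The *tag* of $\omega\in\Omega_k$ is $\mathbf a_\omega=u_k+e_\omega$, and the root has tag 0. Write $a_\omega(x)=\langle\mathbf a_\omega,x\rangle$, and set
$$y_k(x)=\Big[\max_{\omega\in\Omega_k}a_\omega-\kappa\Big]_+-\Big[\max_{\omega\in\Omega_k}(-a_\omega)-\kappa\Big]_+.\tag{A2}$$
Different levels use orthogonal subspaces, so $x\mapsto y(x)$ is 3-Lipschitz.

A *configuration* gives each non-leaf node a *mask* $E_\omega\subset\{0,\dots,P-1\}$ of size at most $q$, and an *offset* $o_\omega\in\{1,\dots,q\}$.

**Selecting a node.** The *score* of $\omega$ is $\sigma_\omega=q^2|a_\omega|+o_\omega$. On each non-leaf level, define weights summing to 1 by
$$W_\omega\propto\big[(2P^J)^{\sigma_\omega-\max\sigma}-(2P^J)^{-1}\big]_+,$$
where the maximum is over that level. A positive weight requires $\sigma_\omega>\max\sigma-1$.

The normalizing sum is at least half of $\sum_\omega(2P^J)^{\sigma_\omega-\max\sigma}$. Thus, in any unit direction and almost everywhere,
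$$\sum_\omega|\dot W_\omega|\le8\ln(2P^J)\max_\omega|\dot\sigma_\omega|\le q^3.\tag{A3}$$

**Revealing a child.** Introduce one more coordinate $z$, with periodic *cells* $I_s=[s/P,(s+1)/P)+\mathbb Z$. Let $\psi_\omega$ be the continuous periodic function with $\psi_\omega(0)=0$ and slope $\mathbf 1\{s\in E_\omega\}-|E_\omega|/P$ on $I_s$. Let $\chi_s(z)=[1-4P\operatorname{dist}(z,I_s)]_+$, and let $\operatorname{cl}$ denote clipping to $[-\kappa,\kappa]$. Define
$$\Gamma_\omega(x,z)=\psi_\omega(z)+\sum_{s\notin E_\omega}\chi_s(z)\operatorname{cl}(a_{\omega s}(x)),\qquad \lambda_k(y)=\big[1-4N\operatorname{dist}_\infty(y,Z_k)\big]_+.$$
Then $|\Gamma_\omega|\le2q^{-4}$, and the supports of the $\lambda_k$ are at least $1/(2N)$ apart. Put
$$f_0(x,z)=g(y(x))-\sum_{k=1}^J\lambda_k(y(x))\sum_{\omega\in\Omega_{k-1}}W_\omega(x)\,\Gamma_\omega(x,z).\tag{A4}$$
A masked cell provides a slope in $z$. An unmasked cell provides a slope along a child's tag.

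For a linear isometry $U:\mathbb R^D\to\mathbb R^{d-1}$, define on $\mathbb R^d$
$$F(x,z)=\max\{f_0(U^\top x,z),\ 70(|x|-R)\}.$$
We call the second function the *wall*.

**Smoothing.** For an $L$-Lipschitz function $F$, the Lasry–Lions regularization is
$$\tilde F(\xi)=\sup_{\xi'}\inf_{\xi''}\Big\{F(\xi'')+\frac{|\xi''-\xi'|^2}{4\mu}-\frac{|\xi'-\xi|^2}{2\mu}\Big\}.$$
It is $L$-Lipschitz, has a $1/\mu$-Lipschitz gradient, and satisfies $\inf F\le\tilde F\le F$ (Lasry and Lions, 1986; Attouch and Azé, 1993).

The optimality conditions place the outer maximizer within $L\mu$ of $\xi$, and each inner minimizer within $2L\mu$ of $\xi'$. They also identify each envelope's gradient, where it exists, with a Clarke subgradient at the optimizer. Hence, among $L$-Lipschitz functions:

- the value and gradient of $\tilde F$ at $\xi$ depend only on $F$ on the ball of radius $4L\mu$ about $\xi$;
- this gradient lies in the closed convex hull of the gradients of $F$ on that ball, with any null set excluded.

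We take $L=70$ and $4L\mu=\rho$. The final objective is
$$f(\xi)=\frac{\beta}{70}\tilde F(\xi/\beta),\qquad\beta=\frac{13\delta}{\sqrt N}.$$
From now on, points and queries are described in the coordinates of $F$.

**Lemma A.2** *For every configuration and every $U$, the function $f$ satisfies Assumption 2.1. A point $(x_0,z_0)$ is not $(\delta,\epsilon)$-stationary for $f$ if $|x_0|>4R$ or $y_J(U^\top x_0)=0$.*

***Proof***: Differentiate the double sum in (A4) in a direction $(\dot x,\dot z)$. By (A3), the bound on $\Gamma_\omega$, and $P\kappa=1/q$, the result is almost everywhere
$$\sum_k\lambda_k\sum_{\omega\in\Omega_{k-1}}W_\omega\Big[\sum_{s\in E_\omega}\mathbf 1_{I_s}(z)\,\dot z+\sum_{s\notin E_\omega}\chi_s(z)\,\mathbf 1\{|a_{\omega s}|<\kappa\}\,\dot a_{\omega s}\Big]+O\Big(\frac{|(\dot x,\dot z)|}{q}\Big).\tag{A5}$$
It follows that $f_0$ is 35-Lipschitz. Also $f_0\ge-25M$ and $|f_0(0,z)|\le1$. So $F$ is 70-Lipschitz, it equals the wall when $|x|\ge3R$, and the wall is inactive when $|x|\le R/2$.

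The gap of $f$ is at most $26M\beta/70\le\Delta$. Its smoothness constant is $O(q^7\sqrt N/\delta)$, which is at most $H$. This proves the first claim.

Suppose that $y_J(U^\top x_0)=0$. Take the block $b$ from Lemma A.1, and put
$$V=\Big(U\sum_{k\in\text{block }b}v_ku_k,\ 1\Big),\qquad|V|\le2.$$
Consider almost any point within $\sqrt N/12$ of $(x_0,z_0)$. Along $V$, every bracket in (A5) is nonnegative, and $t=\dot y\ge0$ is supported on block $b$. Let $k$ be the index supplied by Lemma A.1. There are two cases.

- If some $\omega\in\Omega_k$ has $|a_\omega|>\kappa$, then $t_k\ge v_k$, so $g'\le-1/\sqrt N$.
- Otherwise all these moduli are below $\kappa$. Then $y_k=0$, so $\lambda_k=1$. Every bracket belonging to this $k$ is at least $1/\sqrt N$, whether the cell is masked or not. Moreover $g'\le0$.

In both cases,
$$\partial_V\big[f_0(U^\top x,z)\big]\le-\frac1{2\sqrt N}.\tag{A6}$$

If the wall is active somewhere on this ball, then $|x_0|\ge R/3$, and we replace $V$ by $V-3(x_0/|x_0|,0)$. The wall has derivative at most $-1$ in this direction.

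To control $f_0$, note that $\dot y_k=y_k+O(\kappa)$ in the radial direction $(x,0)$. Lemma A.1(a) and (A5) bound the radial derivative of $f_0(U^\top x,z)$ from below by $-CM-C|x|/q$. Changing $V$ therefore adds at most $O(1/N+1/q)$ to the right side of (A6).

Thus some unit vector has inner product at most $-1/(20\sqrt N)$ with almost every gradient of $F$ on the ball. If $|x_0|>4R$, the inward radial vector has the same property. Finally, $\sqrt N/13+\rho<\sqrt N/12$ and $1/(1400\sqrt N)>\epsilon$, so the conclusion survives smoothing and scaling. ∎

### A.4 What the Queries Reveal

Fix a $(T,r)$-optimizer with
$$J-1\le T\le q^{1/8}.\tag{A7}$$
We simulate it while maintaining a set $S$ of *known* nodes, initially the root alone. Let $y^S$ and $W^S$ be defined as before using only known nodes, with $y^S_k=0$ on a level that has none. Let $F^S$ be the resulting function. It is again 70-Lipschitz. If level $k-1$ has no known node, then $\lambda_k(y^S)$ vanishes identically and its term is omitted.

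The simulation answers a query $(x,z)$ using the regularization of $F^S$. If $|x|>4R$, only the wall is involved. Otherwise, at most one function $\lambda_k(y^S)$ is nonzero somewhere on the $\rho$-ball about the query. If there is such a $k$, proceed as follows.

1. Call a known node of $\Omega_{k-1}$ *active* if its score at the query is within 2 of the largest known score on that level.
2. Choose two consecutive cells, as a function of $z$, that include all cells whose $\chi_s$ is nonzero on the ball. These cells are *probed* at every active node.
3. The *reply* lists the active nodes and the differences of their offsets. For each active $\omega$, it also gives $|E_\omega|$ and the counts $|E_\omega\cap[0,i)|$ at the three endpoints $i$ of the probed cells.
4. For each active $\omega$ and each probed $s\notin E_\omega$, add $\omega s$ to $S$.

Inactive nodes have weight zero throughout the ball. Hence the reply and the images under $U$ of the updated known tags determine the answer.

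Link nodes that are active in the same reply, and call the joining of two components a *merge*. We *abort* the simulation at the $T$-th merge. Before that moment each active set has at most $T$ nodes, so $|S|\le3T^2$.

**Lemma A.3** *For sufficiently large $d$, there is a single $U$ such that, for every seed and configuration, the simulation agrees with the true run until it aborts. A run that neither aborts nor adds a leaf to $S$ has a nonstationary output.*

***Proof***: For a query $(x,z)$, let $\bar x$ be the projection of $U^\top x$ onto the span of the currently known tags. Call the query *good* if $|x|>4R$ or $|U^\top x-\bar x|\le\rho$.

Fix a seed and a configuration, and draw $U$ uniformly. In the simulation, the history and the next query depend only on the images of the known tags. Given these images, $U$ is a uniform isometry between the remaining orthogonal complements. Therefore
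$$\mathbb E\big[|U^\top x-\bar x|^2\ \big|\ \text{known images}\big]\le\frac{|x|^2D}{d-1-D}.$$
The number of configurations is finite and independent of $d$, and there are at most $2^r$ seeds. For large $d$, Markov's inequality and a union bound give a $U$ for which every simulated query is good.

It remains to show that $F^S=F$ on the $\rho$-ball about a good query with $|x|\le4R$. Write $\bar x=\sum_{\omega\in S}c_\omega\mathbf a_\omega$. Consider a level with $h$ known nodes, and let $\bar c$ be the sum of their coefficients. At $\bar x$, every unknown tag of that level has value $\bar c$. If $h>0$, the known tags have average value $(1+1/h)\bar c$.

On the ball, each tag value differs by at most $3\rho$ from its value at $\bar x$. Suppose that an unknown tag has value $a$ there, with $|a|\ge\kappa$. Then $h>0$ and $|\bar c|\ge|a|/2$. So some known tag has a value of the same sign and of modulus at least
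$$|a|+\frac{|a|}{2h}-6\rho\ \ge\ |a|+\frac{|a|}{4h}.\tag{A8}$$
This proves that $y=y^S$ on the ball.

If $\lambda_k\ne0$ with $k>1$, then $\max_{\Omega_{k-1}}|a_\omega|\ge|y_{k-1}|\ge3/(4N)$. A node of positive weight has modulus within $1/q$ of this maximum. If that node were unknown, (A8) would give a known node whose modulus is larger by at least $1/(8Nh)>1/q$, a contradiction. Hence $W=W^S$ wherever the weights matter, and $F=F^S$ on the ball.

If no leaf is known, the last query has $|x|>4R$ or $y_J=0$. Lemma A.2 completes the proof. ∎

Fix this $U$. A seed and a sequence of replies now determine the whole simulation.

**Lemma A.4** *Draw the offsets independently and uniformly. Suppose that the seed, the earlier replies and the current active set always determine a list of at most $4T+1$ possibilities for the mask counts in the next reply. Then each seed has at most $T^{7T}$ possible unaborted runs, and it aborts with probability at most $1/10$.*

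***Proof***: We encode a run. For each reply, record a known node $\omega^*$ of largest score and the position of the mask counts in their list. This gives at most $3T^2(4T+1)\le15T^3$ possibilities per query.

For each other component meeting the active set, record the time, one active representative $\omega$, and $o_\omega-o_{\omega^*}$. The query is already determined by the earlier records, and $\sigma_\omega-\sigma_{\omega^*}\in[-2,0]$. So this integer difference has at most three possible values.

Offset differences inside each component are known from earlier replies. These records therefore determine the entire active set and its offset differences.

Keep only the first $T$ merge records, padding with blanks if necessary. Each has at most $9T^3+1$ possibilities. The number of encodings is at most $(150T^6)^T\le T^{7T}$.

The encoding of an aborted run prescribes $T$ offset differences along the edges of a forest. These equations hold with probability at most $q^{-T}$. The probability of aborting is thus at most $(T^7/q)^T\le1/10$. ∎

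### A.5 Proof of Theorem 4.2

We may increase $T$ by repeating the last query. If $T<J$, take $T=J-1$, empty masks, and random offsets. Each query increases the depth of $S$ by at most one, so no leaf is reached. By Lemmas A.3 and A.4, the average success probability is at most $1/10$. Hence a successful optimizer has $T\ge J\ge cK$.

If $q<T^8$, then $J\log q\le8T\log T$, and the theorem follows. We may therefore assume (A7).

**Masks from a forecast.** Let $\nu_0$ be the uniform distribution on the leaves. Let $\mathcal P$ be the compact convex set of distributions $\nu\ge\nu_0/2$. For a node $\omega$, write $\nu(\omega)$ for the mass of the leaves below it, and put
$$\Psi_\omega(i)=\sum_{s<i}\min\Big\{1,\ q\,\frac{\nu(\omega s)}{\nu(\omega)}\Big\}.$$
Draw one uniform $\zeta\in[0,1)$, shared by all nodes, and define the masks by
$$|E_\omega\cap[0,i)|=\lfloor\Psi_\omega(i)+\zeta\rfloor,\qquad0\le i\le P.\tag{A9}$$
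The increments of these counts are 0 or 1, and $|E_\omega|\le q$, so the masks are valid.

Every $s$ with $\nu(\omega s)\ge\nu(\omega)/q$ is masked. A child becomes known only through an unmasked cell of a known parent. Multiplying along the path gives
$$\nu(\omega)<q^{-J}\quad\text{for every leaf }\omega\text{ that becomes known}.\tag{A10}$$

A reply contains at most $4T$ counts of the form (A9). Each changes at most once as $\zeta$ ranges over $[0,1)$. Together they take at most $4T+1$ values, so Lemma A.4 applies for each fixed $\nu$.

**A forecast that predicts the optimizer.** Draw the seed, the offsets and $\zeta$ independently. Let $Q(\nu)$ be the law of the first leaf that becomes known, with ties broken by a fixed order. Use a fixed default leaf if the run aborts or reaches no leaf.

The law of the masks in (A9) is continuous in $\nu$. Since there are finitely many configurations, $Q$ is continuous, even if the optimizer's decisions are not. Brouwer's theorem gives $\nu\in\mathcal P$ with
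$$\nu=\tfrac12\nu_0+\tfrac12Q(\nu).$$

For this $\nu$, let $\mathcal L$ be the set of leaves that are the first known leaf of some unaborted run. Lemma A.4 gives $|\mathcal L|\le2^rT^{7T}$.

The optimizer succeeds with probability at least $2/3$ for every configuration. By Lemmas A.3 and A.4, it reaches a leaf without aborting with probability at least $2/3-1/10>1/2$. Using (A10),
$$\tfrac12\le Q(\nu)(\mathcal L)\le2\nu(\mathcal L)\le2^{r+1}T^{7T}q^{-J}.$$
Thus $J\log q\le r+2+7T\log T$. Since $J\log q\ge cK\log(H\delta)$, the theorem follows. ∎

***Proof of Corollary 4.3***: For large $C_A$, the term $AK\log(AK)$ is at most half of the lower bound in Theorem 4.2. Hence $r=\Omega(\Lambda)$, and Theorem 4.1 matches this. The statement about shuffles follows from $\log n!=\Theta(n\log n)$. ∎

### A.6 Proof of Theorem 4.4

Jordan et al. (2023) give a deterministic method that, under Assumption 2.1, finds a $(\delta,\epsilon)$-stationary point with $O(K\log(H\delta/\epsilon))$ queries. Under Assumption 2.2 this is the claimed upper bound.

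For the lower bound, put $\ell=\lfloor\log q\rfloor$ and consider a deterministic optimizer with $T=\lfloor J\ell/2\rfloor$ queries. Condition (A7) holds because $q\ge K^{12}$. We choose the masks, each of size $2^\ell-1$, as the simulation proceeds.

At each node, the unprobed cells form intervals of $\{0,\dots,P-1\}$. We commit only to the number of masked cells in each interval, called its *quota*. An interval is *full* if its quota equals its length. We maintain the following invariant: after $i\le\ell$ distinct cells have been probed, all of them are masked, and each interval is full or has quota at least $2^{\ell-i}-1$.

Suppose that $i<\ell$ and a new cell is probed. Its interval has positive quota, so we mask the cell. If the interval was full, both remaining parts are full. Otherwise the remaining quota is at least $2(2^{\ell-i-1}-1)$. Give each part the smaller of its length and $2^{\ell-i-1}-1$, then distribute the rest within the two lengths by a fixed rule. This preserves the invariant. After $\ell$ probes, continue by any fixed consistent rule.

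The quotas determine all counts in the replies, so Lemma A.4 applies with lists of size one. Fix offsets for which the simulation does not abort, and complete the masks consistently with the final quotas. By Lemma A.3, the simulation is the true run on this configuration.

A child of a node becomes known only after more than $\ell$ cells have been probed at that node. Each query probes two cells, at nodes of a single level. Reaching a leaf therefore takes more than $J\ell/2$ queries. No leaf is reached, so the output is not stationary. Hence every successful deterministic optimizer makes $\Omega(K\log(H\delta))$ queries. ∎
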